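# Backpropagation of finite changes through the Kalman filter for polynomial losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation through a Kalman filter gives, in time linear in the horizon $N$, the derivative of a cumulative loss with respect to the data and tuning of every time step. Finite changes, such as deleting each measurement in turn, seem to call for $N$ reruns. We show how to avoid these reruns for polynomial losses of fixed degree. For any time-varying model of dimension $d$ with positive definite filter covariances, we approximate the effects of $N$ separate one-step changes, with errors proportional to $2^{-b}$, in
$$N\log N\,(1+\bar\Lambda)\,d^{O(1)}\,2^{O(\sqrt{b\log d})}$$
arithmetic operations. Here $\bar\Lambda$ is the mean logarithmic size of the changes in covariance. No stability or observability is assumed. Under the Strong Exponential Time Hypothesis, the square-root exponent is optimal: for a leave-one-out problem in recursive least squares with $\log^2N\le d\le N^{o(1)}$, the bit complexity passes from almost linear to almost quadratic when $b\log d$ is of order $\log^2N$.

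## 1 Introduction

The Kalman filter (KF) is often assessed and tuned through a loss accumulated along its trajectory, such as the squared distance to a ground truth or the summed trace of its covariance. Parellier, Barrau and Bonnabel [1] gave closed-form backward equations that differentiate such a loss with respect to every measurement and noise covariance in $O(Nd^3)$ operations. Later work compares the forward and backward modes [2] and treats square-root filters [3].

Many questions about a single time step are not infinitesimal. A position fix may be lost, an outlier corrected, or a sensor switched on. The gradient can misjudge such changes by an arbitrarily large factor (Section 4). We ask whether their actual effects can be obtained, for all time steps, at nearly the price of the gradient.

For the likelihood and for smoothed estimates, exact deletion formulas are classical [4, 5]. They are cheap because these quantities all refer to the whole record. A sum over *filtered* estimates involves a different record at each time. In machine learning, related deletion effects are usually approximated to first order [6, 7, 8], while Gunn [9] goes further under a stability assumption. For a general time-varying KF, we know of no earlier method that reaches a prescribed accuracy in subquadratic time. Reruns can be cut short when the filter forgets quickly, but this fails for slowly drifting states such as sensor biases.

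We prove three results:

- For polynomial losses of fixed degree, a precomputed tree approximates the effect of any one-step change. Up to a factor $\log N$ and the logarithmic size of the change, the cost is $d^{O(1)}2^{O(\sqrt{b\log d})}$ (Theorem 1).
- For quadratic losses and rank-one changes, a randomized version needs only the equations of [1], applied to dyadic time windows. Its cost is cubic in $d$ and polynomial in the inverse accuracy (Theorem 2).
- Under the Strong Exponential Time Hypothesis (SETH), the exponent $\sqrt{b\log d}$ is optimal up to a constant factor, already for well-conditioned recursive least squares (Theorem 3).

Several tools are borrowed. The formula for a change of initial conditions goes back to [10, 11]. The algorithm is a tree code in the sense of Barnes and Hut [12], and trees of KF steps appear in [13]. Counting recomputations with a log-determinant is familiar from linear bandits [14]. Our lower bound follows the approach of [15, 16], where kernel computations at high accuracy are shown to be hard. The main new ingredient is Proposition 1, which bounds the total nonlinearity of the response to a change, independently of the model and the horizon.

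Section 2 sets up the problem. Section 3 gives the results and the algorithm, with most proofs deferred to the Appendix. Section 4 works out an example.

## 2 Preliminaries

### 2.1 Kalman filter equations

Let $x_k=F_kx_{k-1}+B_ku_k+w_k$ and $y_k=H_kx_k+\nu_k$ for $1\le k\le N$, with independent centered Gaussian noises of covariances $Q_k$ and $R_k$. The state has dimension $d$, and each measurement has dimension at most $d$. The posterior mean $\hat x_k$ and covariance $P_k$ obey
$$
\begin{aligned}
\hat x_{k|k-1}&=F_k\hat x_{k-1}+B_ku_k, & P_{k|k-1}&=F_kP_{k-1}F_k^T+Q_k,\\
z_k&=y_k-H_k\hat x_{k|k-1}, & S_k&=H_kP_{k|k-1}H_k^T+R_k,\\
\hat x_k&=\hat x_{k|k-1}+K_kz_k, & P_k&=(I-K_kH_k)P_{k|k-1},
\end{aligned}
$$
where $K_k=P_{k|k-1}H_k^TS_k^{-1}$. We assume throughout that $P_0\succ0$, $R_k\succ0$ and $F_kF_k^T+Q_k\succ0$, so that every $P_k\succ0$.

In cost bounds, $N,d\ge2$ and $\log$ has base 2. Except in Theorem 3, we count exact arithmetic operations and comparisons. Norms are Euclidean or spectral unless marked.

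### 2.2 Loss function and edits

The loss is $\mathcal L=\sum_k l_k(\hat x_k,P_k)$, where each $l_k$ is a polynomial of degree at most a fixed $p\ge1$ in the entries of its arguments. This includes squared errors against a ground truth, squared prediction errors and trace criteria.

An *edit* $(n,x',P')$, with $P'\succ0$, replaces $(\hat x_n,P_n)$ by $(x',P')$. Later steps and the functions $l_k$ are unchanged. Changing $y_n$, $H_n$, $R_n$, $Q_n$ or $F_n$ within our assumptions produces an edit. Primes denote the edited filter, and we write
$$a_k=\hat x_k'-\hat x_k,\qquad D_k=P_k'-P_k .$$
The *effect* of the edit is
$$\Delta=\sum_{k=n}^N\big[l_k(\hat x_k+a_k,P_k+D_k)-l_k(\hat x_k,P_k)\big].\tag{1}$$
Each edit is applied separately to the original run. If $\lambda_i$ are the eigenvalues of $P_n^{-1}P'$, we set
$$\Lambda=\sum_i|\ln\lambda_i|,\qquad \kappa=\max(1,\lambda_1,\dots,\lambda_d),$$
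and call $\Lambda$ the *size* of the edit. Deleting $y_n$ has size $\ln\det S_n-\ln\det R_n$.

An edit has *rank one* if $a_n=\alpha v$ and $D_n=\beta vv^T$ for a vector $v$ and scalars $\alpha,\beta$. Deleting, adding, correcting or reweighting a scalar measurement has rank one.

### 2.3 Infinitesimal vs finite

Let $A_j=(I-K_jH_j)F_j$. For $s\le k$, put $\Phi_{k,s}=A_k\cdots A_{s+1}$ and $G_{j,s}=H_jF_j\Phi_{j-1,s}$, and define
$$J_{k,s}=\sum_{j=s+1}^kG_{j,s}^TS_j^{-1}G_{j,s},\qquad r_{k,s}=\sum_{j=s+1}^kG_{j,s}^TS_j^{-1}z_j .$$
These depend only on the original run. For $n\le s\le k$, the formula for a change of initial conditions, rederived in Appendix A.1, reads
$$
\begin{aligned}
a_k&=\Phi_{k,s}(I+D_sJ_{k,s})^{-1}(a_s+D_sr_{k,s}),\\
D_k&=\Phi_{k,s}(I+D_sJ_{k,s})^{-1}D_s\Phi_{k,s}^T .
\end{aligned}\tag{2}
$$
Linearizing (2) amounts to dropping the inverse. The sum over $k$ can then be taken before the edit is known, which is what backpropagation does. For a finite edit, the inverse couples every edit with every later time.

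### 2.4 Dyadic windows

A *window* is an integer interval $(s,t]\subseteq(0,N]$. It is *dyadic* if it has the form $(j2^h,(j+1)2^h]$. For $s\le\tau\le t$, the definitions give
$$
\begin{gathered}
\Phi_{t,s}=\Phi_{t,\tau}\Phi_{\tau,s},\qquad r_{t,s}=r_{\tau,s}+\Phi_{\tau,s}^Tr_{t,\tau},\\
J_{t,s}=J_{\tau,s}+\Phi_{\tau,s}^TJ_{t,\tau}\Phi_{\tau,s}.
\end{gathered}\tag{3}
$$
These quantities can therefore be stored for all dyadic windows at a cost of $O(Nd^3)$. We measure the nonlinearity of an edit on a window with $s\ge n$ by
$$\rho(s,t)=\sqrt{\operatorname{tr}\big[(D_sJ_{t,s})^2\big]} .$$

## 3 Main result

### 3.1 Main theorem

**Theorem 1 (Finite edits).** *Let $b\ge1$ be an integer and $\varepsilon=2^{-b}$. There is a deterministic algorithm which, after $\Gamma N\log N$ preprocessing operations, answers any edit in $\Gamma(1+\Lambda)\log N$ operations, where*
$$\Gamma=d^{O(1)}\,2^{O(\sqrt{b\log d})}$$
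*and the constants depend only on $p$. For fixed $d$, one may instead take $\Gamma$ polynomial in $b$.*

*The answer $\tilde\Delta$ equals (1) with $(a_k,D_k)$ replaced by pairs $(\tilde a_k,\tilde D_k)$, and the following hold.*

1. *For every edit and every $k\ge n$,*
$$\|P_k^{-1/2}(\tilde a_k-a_k)\|\le3\kappa\chi\varepsilon,\qquad \|P_k^{-1/2}(\tilde D_k-D_k)P_k^{-1/2}\|\le2\kappa^2\varepsilon .$$
*Here $\chi^2$ is the larger of the values of $\sum_{j>n}z_j^TS_j^{-1}z_j$ for the original and edited filters.*
2. *For a rank-one edit, $(\tilde a_k,\tilde D_k)=\theta_k(a_k,D_k)$ with scalars $|\theta_k-1|\le\varepsilon$ that do not depend on the loss.*
3. *If $D_n$ is positive or negative semidefinite and $l_k=\operatorname{tr}(V_kP)$ with $V_k\succeq0$, then $|\tilde\Delta-\Delta|\le\varepsilon|\Delta|$.*

The factors $\kappa$ and $\chi$ are absorbed by adding a multiple of their logarithms to $b$. If $b=O(\log N)$, and both $d$ and the mean size are $N^{o(1)}$, then $N$ edits cost $N^{1+o(1)}$ operations in total.

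### 3.2 The algorithm and its cost

Fix an order $q\ge1$ and a tolerance $0<\eta\le1/2$. Let $T_q(X)=\sum_{j=0}^{q-1}(-X)^j$. For $k$ in a dyadic window $(s,t]$, set
$$
\begin{aligned}
\tilde a_k&=\Phi_{k,s}T_q(D_sJ_{k,s})(a_s+D_sr_{k,s}),\\
\tilde D_k&=\Phi_{k,s}T_q(D_sJ_{k,s})D_s\Phi_{k,s}^T .
\end{aligned}\tag{4}
$$

**Preprocessing.** For each dyadic window, expand and store
$$\Pi_{t,s}(a_s,D_s)=\sum_{k=s+1}^t\big[l_k(\hat x_k+\tilde a_k,P_k+\tilde D_k)-l_k(\hat x_k,P_k)\big]\tag{5}$$
as a polynomial in the entries of $a_s$ and $D_s$.

**Answering an edit.** Evaluate the term $k=n$ of (1) exactly. Partition $(n,N]$ into $O(\log N)$ dyadic windows and process them from left to right. On reaching $(s,t]$ we hold the exact pair $(a_s,D_s)$, and there are three cases:

- If $\rho(s,t)\le\eta$, *accept* the window: add $\Pi_{t,s}(a_s,D_s)$ and compute $(a_t,D_t)$ by (2).
- Otherwise, if $t=s+1$, compute $(a_t,D_t)$ by (2) and add the exact term of (1).
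- Otherwise, *split* the window and process its halves in order.

The pair is always advanced exactly, so errors do not pass from one window to the next. The next statement shows that few windows are split.

**Proposition 1.** *For any edit and any disjoint windows $(s_i,t_i]\subseteq(n,N]$,*
$$\sum_i\ln\big(1+\rho(s_i,t_i)\big)\le\Lambda .$$

Dyadic windows of equal length are disjoint. Hence at most $\Lambda/\ln(1+\eta)\le2\Lambda/\eta$ of each length are split, and the number of windows visited is
$$O\big((1+\Lambda/\eta)\log N\big).\tag{6}$$
Each visit costs $d^{O(q)}$, and the error is of order $\eta^{q-1}$. Balancing $d^{q}$ against $1/\eta$ produces the square root in Theorem 1.

### 3.3 Application to quadratic losses

Let $l_k(x,P)=\|W_k(x-x_k^\star)\|^2+\operatorname{tr}(V_kP)$, with $d\times d$ matrices $W_k,V_k$. With $g_k=2W_k^TW_k(\hat x_k-x_k^\star)$, the effect is
$$\Delta=\sum_{k\ge n}\big(g_k^Ta_k+\|W_ka_k\|^2+\operatorname{tr}(V_kD_k)\big).$$
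Let $\Delta^{\rm abs}$ be the same sum with each of the three terms replaced by its absolute value.

**Theorem 2.** *Let $0<\varepsilon<1$, and consider $N$ rank-one edits of mean size $\bar\Lambda$. With probability at least $1-1/N$, a randomized algorithm estimates every effect to within $\varepsilon\Delta^{\rm abs}$, using*
$$O\Big(\varepsilon^{-2}\log N\cdot N\big[d^3+d^2(1+\bar\Lambda/\varepsilon)\log N\big]\Big)$$
*operations and Gaussian draws. If all $W_k=0$, the algorithm is deterministic and the factor $\varepsilon^{-2}\log N$ is absent.*

**Proof.** Take $q=1$ and $\eta=\varepsilon/8$. First consider the affine loss $g_k^Tx+\operatorname{tr}(V_kP)$. Then $\Pi_{t,s}(a,D)=\psi_{t,s}^Ta+\operatorname{tr}(\Psi_{t,s}D)$, where
$$\psi_{t,s}=\sum_{k=s+1}^t\Phi_{k,s}^Tg_k,\qquad \Psi_{t,s}=\sum_{k=s+1}^t\big(\Phi_{k,s}^TV_k+r_{k,s}g_k^T\big)\Phi_{k,s}.$$
By (3),
$$
\begin{aligned}
\psi_{t,s}&=\psi_{\tau,s}+\Phi_{\tau,s}^T\psi_{t,\tau},\\
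\Psi_{t,s}&=\Psi_{\tau,s}+\big(\Phi_{\tau,s}^T\Psi_{t,\tau}+r_{\tau,s}\psi_{t,\tau}^T\big)\Phi_{\tau,s}.
\end{aligned}
$$
For $\tau=s+1$ these are, after symmetrization, the backward equations of [1]. Applied to halves, they fill the tree in $O(Nd^3)$ operations.

For a rank-one pair, put $\zeta=\beta v^TJ_{t,s}v$. Then $\rho=|\zeta|$, and (2) becomes
$$(\alpha,\beta,v)\mapsto\Big(\frac{\alpha+\beta v^Tr_{t,s}}{1+\zeta},\ \frac{\beta}{1+\zeta},\ \Phi_{t,s}v\Big).\tag{7}$$
So a visit costs $O(d^2)$. On an accepted window, (4) is the exact pair multiplied by $\theta_k=1+\beta v^TJ_{k,s}v$. Since $0\preceq J_{k,s}\preceq J_{t,s}$, we have $|\theta_k-1|\le\eta$. Together with (6), this settles the affine terms.

For the quadratic term we use a random projection, as in [17]. Draw independent standard Gaussian vectors $\gamma_k$ and run the algorithm on the affine loss $\gamma_k^TW_kx$. The $\theta_k$ do not depend on the loss, so each answer is a centered Gaussian of variance $\sum_k\theta_k^2\|W_ka_k\|^2$.

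Average the squared answers over $O(\varepsilon^{-2}\log N)$ repetitions. By the chi-square tail bound and a union bound, all $N$ variances are estimated within a factor $1\pm\varepsilon/4$ with probability at least $1-1/N$. Since $|\theta_k^2-1|\le3\varepsilon/8$, the result follows. ∎

### 3.4 Optimality of the exponent

The *leave-one-out problem* is the following special case. We have $F_k=I$, $Q_k=0$, $P_0=I$, and scalar measurements with $H_k=h_k^T$. The loss is $\sum_k\omega_k(P_k)_{11}$ with $\omega_k\in\{0,1\}$. The entries of $h_k$, $R_k$ and $P_k^{-1}$ are fractions whose numerators and denominators are at most $N^4$ in absolute value. The task is to output the effect of deleting each measurement, with relative error at most $2^{-b}$.

**Theorem 3.** *Let $d=d(N)$ be computable in time $O(N)$, with $\log^2N\le d\le N^{o(1)}$.*

1. *If $b\log d=o(\log^2N)$, the leave-one-out problem can be solved in $N^{1+o(1)}$ bit operations.*
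2. *Assume SETH. For every $\delta>0$ there is a constant $C$ such that, for $b=\lceil C\log^2N/\log d\rceil$, it cannot be solved in $O(N^{2-\delta})$ bit operations. This holds even if $I/4\preceq P_k\preceq I$ and $S_k\le2R_k$ for all $k$.*

In particular, SETH excludes a running time of $N^{1+o(1)}d^{O(1)}2^{o(\sqrt{b\log d})}$, even for edits of size at most $\ln2$.

## 4 An analytical example

Take a constant scalar state and $l_k(x,P)=P$, with $H_k=R_k=1$ for $k>n$. Suppose that $P_{n|n-1}=1$, and that a precise fix at time $n$ gives $P_n=1/\sigma$ for an integer $\sigma\ge2$. Then $P_{n+j}=1/(\sigma+j)$, while deleting the fix gives $P'_{n+j}=1/(1+j)$. As $N\to\infty$ we obtain:

| Method | Effect of the deletion | $\sigma=100$ | Large $\sigma$ |
|---|---|---|---|
| Exact | $\sum_{j=1}^{\sigma-1}1/j$ | 5.18 | $\sim\ln\sigma$ |
| Gradient in $P_n$ | $\sigma(\sigma-1)\sum_{j\ge\sigma}j^{-2}$ | 99.5 | $\sim\sigma$ |
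| Gradient in $R_n^{-1}$ | $(\sigma-1)\sum_{j\ge\sigma}j^{-2}$ | 0.995 | $\to1$ |

Both linearizations are wrong by unbounded factors, although the size of the edit is only $\Lambda=\ln\sigma$.

Here $J_{t,s}=(P_s-P_t)/P_s^2$, and substitution gives $1+\rho(s,t)=(P'_s/P_s)/(P'_t/P_t)$. Over a partition of $(n,N]$, the sum in Proposition 1 telescopes and tends to $\ln\sigma$. The proposition is therefore sharp.

## 5 Conclusion

For polynomial losses of fixed degree, the effects of finite one-step changes to a KF can be approximated without rerunning it. A change of size $\Lambda$ has total nonlinearity at most $\Lambda$, whatever the horizon, so its future splits into a few windows on which low-order expansions suffice. Under SETH, the resulting overhead $2^{O(\sqrt{b\log d})}$ has the optimal exponent up to a constant.

We have not implemented the method, and we analyze rounding errors only for the problem of Theorem 3. Non-polynomial losses, and updating the tree when an edit is kept, remain open.

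## A Appendix: Derivation of the main result

### A.1 Exact propagation of an edit

Fix $n\le s<k$ and drop the indices of $\Phi,J,r$. For $s<j\le k$, stack the vectors $S_j^{-1/2}z_j$ into $e$ and the matrices $S_j^{-1/2}G_{j,s}$ into $C$. Then $J=C^TC$ and $r=C^Te$. Put $Z=CD_sC^T$, so that $\rho(s,k)=\|Z\|_F$.

Hold $\hat x_s$ fixed, and let the model generate the later states and measurements from a Gaussian $x_s$. Let $\xi_j=x_j-\hat x_j$ be the error of the original filter. Its equations give
$$e=C\xi_s+\text{noise},\qquad \xi_k=\Phi\xi_s+\text{noise},$$
where the noise terms are fixed linear functions of the noises after time $s$.

If $\xi_s\sim\mathcal N(0,P_s)$, the original filter is optimal. Then $e$ and $\xi_k$ are centered and uncorrelated, with covariances $I$ and $P_k$. In particular,
$$CP_sC^T\preceq I,\qquad \Phi P_s\Phi^T\preceq P_k.\tag{8}$$
If instead $\xi_s\sim\mathcal N(a_s,P_s+D_s)$, it follows that
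$$\begin{pmatrix}e\\ \xi_k\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}Ca_s\\ \Phi a_s\end{pmatrix},\begin{pmatrix}I+Z&CD_s\Phi^T\\ \Phi D_sC^T&P_k+\Phi D_s\Phi^T\end{pmatrix}\right).\tag{9}$$
The vector $e$ is an invertible affine function of $(y_{s+1},\dots,y_k)$. Hence $I+Z\succ0$, and conditioning on $e$ in (9) yields the edited filter:
$$
\begin{aligned}
a_k&=\Phi\big[a_s+D_sC^T(I+Z)^{-1}(e-Ca_s)\big],\\
D_k&=\Phi\big[D_s-D_sC^T(I+Z)^{-1}CD_s\big]\Phi^T .
\end{aligned}
$$
We have $\det(I+D_sJ)=\det(I+Z)>0$ and $D_sC^T(I+Z)^{-1}=(I+D_sJ)^{-1}D_sC^T$. This proves (2).

We record three consequences of (9).

**(a)** Let $\Sigma,\Sigma'$ be the covariances of $(y_{s+1},\dots,y_k)$ under the two priors. The eigenvalues of $I+Z$ are those of $\Sigma^{-1}\Sigma'$.

**(b)** The Mahalanobis norm is invariant under invertible affine maps, so
$$\|(I+Z)^{-1/2}(e-Ca_s)\|^2=\sum_{j=s+1}^k(z_j')^T(S_j')^{-1}z_j'\le\chi^2 .$$
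Also $\|e\|\le\chi$.

**(c)** Conditioning reduces covariance. Taking $s=n$ and using (8),
$$0\prec P_k'\preceq P_k+(\kappa-1)\Phi_{k,n}P_n\Phi_{k,n}^T\preceq\kappa P_k .$$
Thus $\|P_k^{-1/2}D_kP_k^{-1/2}\|\le\kappa$ for all $k\ge n$.

### A.2 Proof of Proposition 1

Since $D_n$ may be indefinite, we compare both filters with a third. Write $P_n=UU^T$ and $P'=U\operatorname{diag}(\lambda_i)U^T$, and set
$$P''=U\operatorname{diag}\big(\max(1,\lambda_i)\big)U^T .$$
Then $P''\succeq P_n$, $P''\succeq P'$, and
$$2\ln\det P''-\ln\det P_n-\ln\det P'=\Lambda.\tag{10}$$
Run the covariance recursion from $P''$ at time $n$. By monotonicity of the Riccati map, $P_s''$ dominates both $P_s$ and $P_s'$ for $s\ge n$.

For a window $(s,t]$, let $\Sigma,\Sigma',\Sigma''$ be the covariances of its stacked measurements when $x_s$ has covariance $P_s,P_s',P_s''$ respectively. Define
$$w(s,t)=2\ln\det\Sigma''-\ln\det\Sigma-\ln\det\Sigma' .$$
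This is nonnegative, because $\Sigma''$ dominates $\Sigma$ and $\Sigma'$. It is additive over adjacent windows, because $\det\Sigma=\prod_{j=s+1}^t\det S_j$, and likewise for the other two filters.

*The total is at most $\Lambda$.* If $x_n$ has covariance $X$, the measurements on $(n,N]$ have covariance $GXG^T+E$, for fixed $G$ and $E\succ0$. Moreover,
$$\det(GXG^T+E)=\det E\,\det X\,\det(X^{-1}+G^TE^{-1}G).$$
The last factor does not increase when $X$ increases. With (10), this gives $w(n,N)\le\Lambda$.

*Each window has $\ln(1+\rho)\le w$.* Let $\mu_i$ be the ordered eigenvalues of $\Sigma^{-1}\Sigma'$. Those of $\Sigma^{-1}\Sigma''$ are at least $\max(1,\mu_i)$, so
$$\sum_i\max(0,\ln\mu_i)\le\ln\det\Sigma''-\ln\det\Sigma .$$
Exchanging $\Sigma$ and $\Sigma'$ and adding gives $\sum_i|\ln\mu_i|\le w(s,t)$. By (a),
$$\rho(s,t)\le\sum_i|\mu_i-1|\le\sum_i\big(\exp|\ln\mu_i|-1\big)\le\exp w(s,t)-1 .$$
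Summing over disjoint windows proves the proposition. ∎

### A.3 Error bounds in Theorem 1

Choose $q\ge2$ and $\eta\le1/2$ with $\eta^{q-1}\le\varepsilon$. Outside accepted windows we set $(\tilde a_k,\tilde D_k)=(a_k,D_k)$.

Let $k$ lie in an accepted window $(s,t]$, and use the notation of A.1. The matrix $Z$ for $(s,k]$ is a principal submatrix of the one for $(s,t]$, so $\|Z\|\le\eta$. With $X=D_sJ$,
$$(I+X)^{-1}-T_q(X)=(-X)^q(I+X)^{-1}=-D_sC^T(-Z)^{q-1}(I+Z)^{-1}C.\tag{11}$$

*Part 1.* By (8) and (c),
$$\|P_k^{-1/2}\Phi D_sC^T\|\le\|P_k^{-1/2}\Phi P_s^{1/2}\|\,\|P_s^{-1/2}D_sP_s^{-1/2}\|\,\|P_s^{1/2}C^T\|\le\kappa .$$
Since $\|(I+Z)^{-1}\|\le2$, equation (11) bounds the normalized covariance error by $2\kappa^2\eta^{q-1}$. For the mean,
$$(I+Z)^{-1}C(a_s+D_sr)=e-(I+Z)^{-1}(e-Ca_s).$$
By (b), this vector has norm at most $(1+\sqrt2)\chi$. The normalized error is therefore at most $3\kappa\chi\eta^{q-1}$.

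*Part 2.* By (7), the pair at time $s$ still has the form $(\alpha v,\beta vv^T)$. Then $Xv=\zeta v$, where $\zeta=\beta v^TJ_{k,s}v$ satisfies $|\zeta|\le\eta$. The vector $a_s+D_sr$ and the columns of $D_s$ are multiples of $v$. Thus (4) equals (2) multiplied by $\theta_k=1-(-\zeta)^q$.

*Part 3.* Suppose $D_s=\pm UU^T$, and put $Y=\pm U^TJU$ with the same sign. Then $XU=UY$, and $Y$ has the same nonzero eigenvalues as $Z$. Therefore $I+Y\succ0$ and
$$D_k=\pm\Phi U(I+Y)^{-1}U^T\Phi^T .$$
This holds on every window, so all $D_k$ are semidefinite with the sign of $D_n$. On an accepted window $\|Y\|\le\eta$, and
$$D_k-\tilde D_k=\pm\Phi U(-Y)^q(I+Y)^{-1}U^T\Phi^T .$$
Hence $|\operatorname{tr}V_k(D_k-\tilde D_k)|\le\eta^q|\operatorname{tr}V_kD_k|$. The traces $\operatorname{tr}V_kD_k$ share one sign, so summing gives the claim.

### A.4 Operation count in Theorem 1

The polynomial (5) has degree at most $pq$ in at most $d^2+d$ variables. The number $M$ of monomials up to that degree satisfies
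$$M\le\min\big\{(d^2+d+1)^{pq},\ (pq+1)^{d^2+d}\big\}.$$
Forming one summand takes $O(qd^3+d^{2p})$ sums and products of such polynomials, hence $M^{O(1)}$ operations. There are $O(N\log N)$ summands over all dyadic windows. A visit also costs $M^{O(1)}$. By (6), we may take $\Gamma=M^{O(1)}/\eta$.

Choose
$$q=1+\Big\lceil\sqrt{b/\log d}\,\Big\rceil,\qquad \eta=2^{-\lceil b/(q-1)\rceil}.$$
Then $\eta^{q-1}\le2^{-b}$ and $1/\eta\le2^{1+\sqrt{b\log d}}$. Also $M\le d^{O(q)}\le d^{O(1)}2^{O(\sqrt{b\log d})}$. For fixed $d$, take instead $q=b+1$ and $\eta=1/2$, and use the second bound on $M$. ∎

### A.5 Proof of Theorem 3, part 1

Apply part 3 of Theorem 1 with accuracy $b+1$. Then $\Gamma=N^{o(1)}$, and each deletion has size at most $\ln(1+\|h_n\|^2/R_n)=O(\log N)$. It remains to bound the lengths of the numbers. The means play no role, and
$$\Phi_{k,s}=P_kP_s^{-1},\qquad J_{k,s}=P_s^{-1}(P_s-P_k)P_s^{-1},\qquad P_k'=\big(P_k^{-1}-h_nh_n^T/R_n\big)^{-1}.$$
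By Cramer's rule, these matrices have rational entries of $(d\log N)^{O(1)}$ bits. We compute them, and the tests $\rho^2\le\eta^2$, exactly. The coefficients of each summand of (5) have $(qd\log N)^{O(1)}$ bits.

Round these coefficients to $L$ fractional bits before summing over $k$. Round each contribution to an answer in the same way. Since $0\preceq D_s\preceq I$, every monomial has absolute value at most one. The total rounding error is therefore $O(NM2^{-L})$.

An effect is a sum of nonnegative rationals of $(d\log N)^{O(1)}$ bits. It is thus either zero or at least $2^{-(d\log N)^{O(1)}}$. A precision $L=(bd\log N)^{O(1)}=N^{o(1)}$ suffices to recognize the zero effects and to obtain relative error $2^{-b}$ for the others. ∎

### A.6 Proof of Theorem 3, part 2

We use the following consequence of SETH [18, 19]. *For every $\delta'>0$ there is a constant $c\ge1$ such that no algorithm decides in time $O(m^{2-\delta'})$ whether two lists of $m$ vectors in $\{0,1\}^{\lceil c\log m\rceil}$ contain an orthogonal pair, one from each list.*

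Assume $\delta<1$, and take $c$ for $\delta'=\delta/2$. Given two such lists with $m$ large, set $N=\lceil m^{1+\delta/4}\rceil$ and $d=d(N)$. We write $u$ for a vector of the first list and $v_1,\dots,v_m$ for the second list.

**Encoding.** Let $\ell=\lfloor(\log d)/4\rfloor$. Pad the vectors with zeros and cut them into $q=\lceil\lceil c\log m\rceil/\ell\rceil$ blocks of length $\ell$. Then $q=O(c\log N/\log d)$. Since $d\ge\log^2N$, we have $q2^\ell\le d-2$ for large $m$.

Introduce one coordinate for each pair of a block and a pattern in $\{0,1\}^\ell$. Let $\bar u$ mark the pattern of $u$ in each block. Let $\bar v_k$ mark all patterns that share a 1 with $v_k$ in that block. Pad both to length $d-2$. Then $\bar u$ has exactly $q$ ones, and
$$\mu_k=\bar u^T\bar v_k\in\{0,\dots,q\}$$
vanishes exactly when $u$ and $v_k$ are orthogonal.

**The filter.** Each measurement adds $hh^T/R$ to the information matrix $P^{-1}$. We use three phases.

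*Phase 1.* For each $u$ and each $(i,j)\in\{0,\dots,2q\}^2$, take a measurement with
$$h=(1,\ i,\ j\bar u),\qquad R=m^3+\tfrac12 .$$
Let $E$ be the total information added. Its entries are nonnegative. Its row sums are $O(q^5/m^2)$, hence at most $1/2$.

*Phase 2.* With $e_i$ the coordinate vectors,
$$I-E=\sum_{i<j}E_{ij}(e_i-e_j)(e_i-e_j)^T+\sum_i\Big(1-\sum_jE_{ij}\Big)e_ie_i^T .$$
Take one measurement for each nonzero term, with $1/R$ equal to its coefficient. The covariance is now $I/2$.

*Phase 3.* Let $\gamma=1/(8m)$ and $c_k=\frac12-2k\gamma$. For $k=1,\dots,m$, bring the covariance to
$$P^{(k)}=\operatorname{diag}\big(\tfrac12,\ c_k,\ c_k\mathbf 1+\gamma\bar v_k\big).$$
Each of the last $d-1$ diagonal entries strictly decreases, so $d-1$ coordinate measurements achieve this. Put $\omega=1$ at the last step of each group, and $\omega=0$ at all other steps.

The three phases use at most $m(2q+1)^2+d^2+md\le N$ steps. Pad with steps having $h=0$ and $R=1$. The numerators and denominators of $h$, $R$ and $P^{-1}$ are $O(m^3)$, and all covariances lie between $I/4$ and $I$.

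In the first two phases $\|h\|^2\le R$. In the third, $S/R$ is a ratio of two numbers in $[\frac14,\frac12]$. Thus $S\le2R$ throughout.

**The effects.** Fix $u$, and define
$$f_k(X,Y)=c_k(X+qY)+\gamma\mu_kY .$$
The measurement $(u,i,j)$ has $h^TP^{(k)}h=\frac12+f_k(i^2,j^2)$ and $(P^{(k)}h)_1=\frac12$. By the Sherman–Morrison formula, deleting it increases $P^{(k)}_{11}$ by
$$\frac{(P^{(k)}h)_1^2}{R-h^TP^{(k)}h}=\frac{1/4}{m^3-f_k(i^2,j^2)} .$$
Its effect $\Delta_{ij}$ therefore satisfies
$$4m^3\Delta_{ij}=\sum_{t\ge0}m^{-3t}\,\mathcal G_t(i^2,j^2),\qquad \mathcal G_t=\sum_{k=1}^mf_k^{\,t}.\tag{12}$$
The polynomial $\mathcal G_t$ is homogeneous of degree $t$, and
$$\mathcal G_t(-q,1)=\gamma^t\sum_k\mu_k^t.\tag{13}$$
Evaluating at $(-q,1)$ cancels the drift $c_k$, which was needed to make the covariances decrease.

**Decoding.** Choose $C$ so that $b\ge7q\log m$, which our bound on $q$ allows. On the grid, $0\le f_k\le4q^3$. Hence (12) is at most $2m$, and its terms with $t>2q$ sum to at most $2m(4q^3/m^3)^{2q+1}$.

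A solution of the leave-one-out problem thus gives the values of
$$\mathcal G=\sum_{t=0}^{2q}m^{-3t}\mathcal G_t$$
at all points $(i^2,j^2)$, with error at most $(2q)^{O(q)}m^{-6q}$.

The polynomial $\mathcal G$ has degree at most $2q$ in each variable. The nodes $0,1,4,\dots,4q^2$ are distinct integers, so their Lagrange basis polynomials have coefficients at most $(1+4q^2)^{2q}$ in absolute value. Interpolation in both variables therefore recovers every coefficient of $\mathcal G$ with error at most $(2q)^{O(q)}m^{-6q}$.

For $1\le t\le q$, evaluate the recovered homogeneous part of degree $t$ at $(-q,1)$ and multiply by $(8m^4)^t$. By (13), this gives the integer $\sum_k\mu_k^t$ with error at most $(2q)^{O(q)}m^{-2q}$. Since $q=O(\log m)$, the error is below $1/2$ for large $m$, and rounding gives the exact value.

These power sums determine
$$\#\{k:\mu_k=0\}=\sum_{k=1}^m\prod_{i=1}^q\Big(1-\frac{\mu_k}{i}\Big).$$
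Doing this for each $u$ decides whether an orthogonal pair exists.

Decoding needs only $O(q\log m)$ bits of each output, so construction and decoding take $N^{1+o(1)}$ bit operations. An $O(N^{2-\delta})$ algorithm for the leave-one-out problem would give total time $O(m^{2-\delta/2})$, contradicting SETH. ∎
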